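# Stochastic Optimal Growth with Singular Shocks: How Far the Density Assumption Can Be Weakened

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi (2007) shows that optimal output in the one-sector stochastic growth model converges geometrically in total variation when the shock has a suitable density on an interval. We determine how far this assumption can be weakened. For Cobb–Douglas technology and shocks with a finite mean and a finite negative moment, convergence holds for every admissible utility function if and only if the shock distribution has a nonzero absolutely continuous part. For every singular shock distribution in this class, we construct a utility function under which, from almost every initial output, the distribution of output is singular to the invariant distribution at all dates. We then find the trade-off between the curvature of utility and the dimension of the shock. Suppose the log shock has compact support and its Fourier and box dimensions both equal $d\in(0,1)$. Among utility functions whose derivative is locally Lipschitz and decreases at least at order $p>1$, convergence always holds if $d>1-1/p$ and can fail if $d<1-1/p$. The smallest possible Hausdorff dimension of the invariant distribution is $\min\{1,dp/(p-1)\}$.

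*JEL Classification:* C61; C62; O41

*Keywords:* Stochastic growth; Total variation; Singular distributions; Inverse optimal problem; Fourier dimension

## 1 Introduction

There are two kinds of stability theorems for the growth model of Brock and Mirman (1972). The first uses monotonicity, needs no shock density, and yields convergence in distribution (e.g., Zhang, 2007; Kamihigashi and Stachurski, 2014; Foss et al., 2018). Kamihigashi and Stachurski (2026) and Kamihigashi et al. (2026) continue this line of work. The second kind assumes a density and yields convergence in total variation (Stachurski, 2002; Nishimura and Stachurski, 2005). Kamihigashi (2007) proves a theorem of the second kind under very weak assumptions on utility, for densities supported on an interval. This paper asks exactly which shock distributions allow such a theorem.

Some restriction is known to be necessary. With two-valued shocks, a linear autoregression need not be strongly mixing (Andrews, 1984), and the invariant distribution of optimal output can be singular (Mitra et al., 2004). These examples say little about continuous singular shocks. A sum of finitely many independent singular shocks can have a density, in which case the shock is called spread out. For random walks, this weaker property is the right substitute for a density (Meyn and Tweedie, 2009, Section 6.3). One might expect the same in the growth model, whose policy is always Lipschitz and strictly increasing.

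We obtain three results.

First, under Kamihigashi's remaining assumptions, any nonzero absolutely continuous part in the shock distribution gives geometric convergence in total variation. This follows from existing tools and serves as the benchmark.

Second, nothing less suffices. Take any Cobb–Douglas technology, any discount factor, and any singular shock distribution satisfying Kamihigashi's moment conditions, spread out or not. We construct an admissible utility function under which, from almost every initial output, the total variation distance to the invariant distribution stays at its maximum. The saving rate can be kept arbitrarily close to that of logarithmic utility.

Third, we measure how much curvature of utility restores convergence. Consider bounded multiplicative shocks and locally Lipschitz marginal utility and marginal product. Suppose marginal utility falls by at least a constant times $h^p$ over an interval of length $h$. Then convergence holds when the Fourier dimension of the log shock exceeds $1-1/p$. Examples show that this threshold cannot be lowered. Below it, we prove a lower bound on the dimension of the invariant distribution, which is attained when the Fourier and box dimensions of the shock agree.

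Behind the last two results is a competition. Each new shock spreads the distribution of output, while the policy compresses it wherever utility is nearly linear. To our knowledge, neither result has a precedent in the growth literature.

Section 2 sets out the model, Sections 3–5 present the three results, and Section 6 lists what remains open. The appendices contain the proofs.

## 2 The Model

Given $y_0>0$ and $\beta\in(0,1)$, the planner chooses nonnegative adapted processes to maximize $E\sum_{t\ge0}\beta^tu(c_t)$ subject to

$$c_t+k_{t+1}=y_t,\qquad y_{t+1}=f(k_{t+1},z_{t+1}). \tag{2.1}$$

The shocks are i.i.d. with a nondegenerate distribution $\Phi$ on $\mathbb R_{++}$, and $z$ denotes a generic shock.

**Assumption 2.1.** The function $u:\mathbb R_+\to[-\infty,\infty)$ is continuous, strictly increasing and strictly concave. It is $C^1$ on $\mathbb R_{++}$, with $u'(0+)=\infty$. For every $y_0>0$, the value of the problem exceeds $-\infty$, and $E\sum_t\beta^t\max\{u(\bar y_t),0\}<\infty$, where $\bar y_0=y_0$ and $\bar y_{t+1}=f(\bar y_t,z_{t+1})$.

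We call such a utility function *admissible*.

**Assumption 2.2.** The function $f:\mathbb R_+^2\to\mathbb R_+$ is continuous. Each $f(\cdot,z)$ vanishes at zero and is concave, nondecreasing, and $C^1$ on $\mathbb R_{++}$. On $\mathbb R_{++}^2$, $f$ is $C^1$ with $f_2>0$.

**Assumption 2.3.** (i) $Ef(k,z)<\infty$ for some $k>0$, and $\lim_{k\uparrow\infty}Ef_1(k,z)<1$. (ii) $Ef_1(k,z)^{-r}<\infty$ for some $k,r>0$, and $\lim_{k\downarrow0}E\ln[\beta f_1(k,z)]>0$.

We use the following facts from Kamihigashi (2007, Theorems 2.1 and 3.1 and Appendix B). There is a unique optimal policy $k(\cdot)$, and $0<k(y)<y$. Both $k(y)$ and $c(y)=y-k(y)$ are continuous and strictly increasing, hence 1-Lipschitz. With $m(y,z)=f(k(y),z)$,

$$u'(c(y))=\beta E\big[u'(c(m(y,z)))f_1(k(y),z)\big]. \tag{2.2}$$

There is an invariant distribution $G^*$ on $\mathbb R_{++}$. There is also a continuous $V:\mathbb R_{++}\to\mathbb R_+$, tending to infinity at zero and at infinity, such that

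$$EV(m(y,z))\le\lambda V(y)+(1-\lambda)B \tag{2.3}$$

for some $\lambda\in(0,1)$ and $B>0$.

Let $P^t(y_0,\cdot)$ be the distribution of optimal output at date $t$. Let $\|\cdot\|$ be the total variation norm, so that mutually singular distributions are at distance 2. We call the economy *strongly stable* if there are $\rho<1$ and $R$ such that, for all $y_0>0$ and $t\ge1$,

$$\int(1+V)\,d\big|P^t(y_0,\cdot)-G^*\big|\le R\rho^t(1+V(y_0)). \tag{2.4}$$

Theorem 4.1 of Kamihigashi (2007) gives (2.4) and a density for $G^*$. It assumes that $\Phi$ has a density supported on an interval and bounded below, inside that interval, by a positive continuous function.

Below, $|A|$ is the Lebesgue measure of a set $A$. The words "null" and "almost every" refer to this measure. A distribution is *singular* if it is concentrated on a null set.

## 3 Stability with Nonsingular Shocks

The following criterion reduces strong stability to a local property.

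**Lemma 3.1.** *Under Assumptions 2.1–2.3, $G^*$ is unique and $P^t(y_0,\cdot)\to G^*$ weakly for all $y_0>0$. Suppose also that, for some $t_0$, every point of $\mathbb R_{++}$ has a neighborhood $O$ with*

$$\sup_{y,y'\in O}\|P^{t_0}(y,\cdot)-P^{t_0}(y',\cdot)\|<2. \tag{3.1}$$

*Then the economy is strongly stable.*

*Proof.* In Appendix A. □

**Theorem 3.1.** *Under Assumptions 2.1–2.3, the economy is strongly stable whenever $\Phi$ is not singular.*

*Proof.* In Appendix A. □

In particular, a shock density need not be supported on an interval, a case raised in the concluding section of Kamihigashi (2007). The proof combines a theorem of Kamihigashi and Stachurski (2014) with the argument of Hairer and Mattingly (2011).

## 4 Failure of Stability with Singular Shocks

All our examples use the following technology.

**Assumption 4.1.** $f(k,z)=zk^\alpha$ with $\alpha\in(0,1)$. Moreover $Ez<\infty$, and $Ez^{-r}<\infty$ for some $r>0$.

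This implies Assumptions 2.2 and 2.3. It also implies that $\xi=\ln z$ has finite moments of all orders. We write $\mu$ for the distribution of $\xi$.

We first construct a Markov process and then find a utility function that makes it optimal. The process has the form

$$x_{t+1}=g(x_t)+\xi_{t+1},\qquad g(x)=g(0)+\alpha\int_0^x\theta, \tag{4.1}$$

where $\theta:\mathbb R\to[0,1]$ is Borel. Under logarithmic utility, log output follows (4.1) with $\theta\equiv1$. Since $g$ is a contraction and $E|\xi|<\infty$, backward iteration gives a stationary solution that is a function of current and past shocks. This solution is ergodic. Its marginal $\nu^*$ is the unique invariant distribution, and it is the weak limit from every starting point.

**Lemma 4.1.** *Let $E|\xi|<\infty$ and $\epsilon>0$. For $n\ge1$, take numbers $\ell_n>0$, nonempty finite sets $A_n\subset\mathbb R$, and closed, possibly empty, sets $\Gamma_n\subset\mathbb R$. Put*

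$$\eta_n=\frac{\ell_{n+1}}{2\ell_n},\qquad N_n=\#A_1\cdots\#A_n.$$

*Suppose that $\eta_n$ is nonincreasing and at most 1, and that*

$$\sum_nN_n\ell_n<\infty, \tag{4.2}$$

$$\sum_n\Big[P\big(\operatorname{dist}(\xi,A_n)>\ell_n\big)+\sup_xP\big(\operatorname{dist}(x+\xi,\Gamma_n)\le2\ell_n\big)\Big]<\infty. \tag{4.3}$$

*Then there are a process (4.1) and sets $U_n$, each a union of at most $N_n$ intervals of length $4\ell_n$, with the following properties.*

*(i) $\theta>0$ almost everywhere, and $\int(1-\theta)<\epsilon$.*

*(ii) $\nu^*$ is concentrated on the null set $\limsup_nU_n$.*

*(iii) For all large $n$, $\theta\ge\eta_n$ outside $\bigcup_{j>n}(U_j\setminus\Gamma_j)$.*

*Proof.* In Appendix B. □

The sets $U_n$ form a funnel. The map $g$ is so flat on $U_n$ that the next shock usually carries the process into the much thinner set $U_{n+1}$. The stationary process has entered the funnel arbitrarily far in the past, so it lies in infinitely many $U_n$. Flattening $g$ moves the sets $U_n$, so we find $g$ by a fixed point argument. The sets $\Gamma_n$ are exempt from flattening and are needed only in Section 5.

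**Lemma 4.2.** *Let Assumption 4.1 hold. Suppose that $g$ in (4.1) is strictly increasing and that*

$$D\equiv\int(1-\theta)<\ln\frac1{\alpha\beta}.$$

*Then there are $b\in\mathbb R$ and an admissible $u$ under which $x_t=\ln y_t-b$ follows (4.1). For this $u$, the function $c$ is a bi-Lipschitz bijection of $\mathbb R_{++}$, $u'$ is locally Lipschitz, and*

$$\alpha\beta e^{-D}\le k(y)/y\le\alpha\beta e^{D}. \tag{4.4}$$

*For $y=e^{x+b}<y'=e^{x'+b}$,*

$$\frac{1-\alpha}{\alpha}\,[g(x')-g(x)]\le\ln\frac{u'(c(y))}{u'(c(y'))}\le x'-x. \tag{4.5}$$

*If $1-\theta$ is $C^\infty$ with compact support, then $u$ can be taken $C^\infty$ on $\mathbb R_{++}$.*

*Proof.* In Appendix B. □

This is an inverse optimal result in the tradition of Boldrin and Montrucchio (1986), with technology and the discount factor held fixed. Marginal utility is recovered as a positive eigenfunction of the Euler operator, an idea familiar from Hansen and Scheinkman (2009) and Ross (2015).

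The two lemmas lead to our main examples.

**Theorem 4.1.** *Let Assumption 4.1 hold.*

*(i) If $\Phi$ is singular, there are an admissible $u$ and a null set $N$ such that*

$$G^*(N)=1,\qquad P^t(y_0,N)=0\ \text{ for all }t\text{ and almost every }y_0. \tag{4.6}$$

*Here $u'$ can be taken locally Lipschitz, with $k(y)/y$ uniformly as close to $\alpha\beta$ as desired.*

*(ii) Suppose the support of $\Phi$ is a compact null subset of $\mathbb R_{++}$ whose largest and smallest points have ratio below $1/(\alpha\beta)$. Then (4.6) holds for some null set $N$ and some admissible $u$ that is $C^\infty$ on $\mathbb R_{++}$.*

*(iii) If $\Phi$ has no density, there is an admissible $u$ for which $G^*$ has no density.*

*Proof.* In Appendix B. □

Under (4.6), $\|P^t(y_0,\cdot)-G^*\|=2$ at every date for almost every $y_0$. On the other hand, if $\Phi$ has a density, so does each $P^1(y,\cdot)$, and therefore so does $G^*$. Together with Theorem 3.1, this gives the exact scope of both conclusions of Kamihigashi's theorem.

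**Corollary 4.1.** *Under Assumption 4.1, the economy is strongly stable for every admissible $u$ if and only if $\Phi$ is not singular. It has an invariant density for every admissible $u$ if and only if $\Phi$ has a density.*

## 5 Curvature of Utility and Dimension of the Shock

The examples above use utility functions that are almost linear on many small intervals. We now limit how close to linear they may be. For $p\ge1$, let $\mathcal U_p$ be the set of admissible $u$ with the following property: on each compact subset of $\mathbb R_{++}$, there is $\kappa>0$ such that

$$\kappa(c'-c)^p\le u'(c)-u'(c')\le(c'-c)/\kappa\qquad(c<c'). \tag{5.1}$$

These classes grow with $p$. Every admissible $C^2$ function with $u''<0$ belongs to $\mathcal U_1$.

**Assumption 5.1.** $f(k,z)=zF(k)$, where $F'$ is strictly positive and locally Lipschitz on $\mathbb R_{++}$. The distribution $\mu$ of $\xi=\ln z$ has compact support.

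Write $\hat\mu(\omega)=Ee^{i\omega\xi}$. The *Fourier dimension* $d_F$ is the supremum of those $\sigma\in[0,1]$ for which $|\hat\mu(\omega)|^2=O(|\omega|^{-\sigma})$. The *box dimension* $d_B$ is the infimum of those $\sigma$ for which the support of $\mu$ can be covered by $O(\ell^{-\sigma})$ intervals of length $\ell$ as $\ell\downarrow0$.

One always has $d_F\le d_B$, and every common value $d\in(0,1)$ occurs. An example is the image under a Brownian path of the natural measure on a self-similar Cantor set of dimension $d/2$. It has $d_F\ge d$ almost surely (Kahane, 1985, Chapter 17), and $d_B\le d$ by Hölder continuity of the path.

Let $\dim G^*$ be the infimum of the Hausdorff dimensions of Borel sets of positive $G^*$-measure.

**Theorem 5.1.** *Let Assumptions 2.2, 2.3 and 5.1 hold, and let $u\in\mathcal U_p$.*

*(i) If $d_F>1-1/p$, the economy is strongly stable and $G^*$ has a density.*

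*(ii) If $0<d_F\le1-1/p$, then $\dim G^*\ge d_F\,p/(p-1)$.*

*Proof.* In Appendix C. □

Thus for $u\in\mathcal U_1$, any power decay of $\hat\mu$ can replace a density. The next theorem shows that the constants are best possible.

**Theorem 5.2.** *Let Assumptions 4.1 and 5.1 hold, with $d_F>0$ and $d_B<1-1/p$. Then there is $u\in\mathcal U_p$ for which (4.6) holds with a set $N$ of Hausdorff dimension at most $d_B\,p/(p-1)$.*

*Proof.* In Appendix C. □

**Corollary 5.1.** *Let Assumptions 4.1 and 5.1 hold, with $d_F=d_B=d\in(0,1)$ and $p>1$. Then*

$$\min_{u\in\mathcal U_p}\dim G^*=\min\Big\{1,\frac{dp}{p-1}\Big\}. \tag{5.2}$$

*Strong stability holds for all $u\in\mathcal U_p$ if $d>1-1/p$, and fails for some $u\in\mathcal U_p$ if $d<1-1/p$.*

Formula (5.2) has a simple interpretation. In each period the policy can divide the dimension of output by at most $p$, and the shock then adds $d$. The number $dp/(p-1)$ is the fixed point of these two operations.

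## 6 Concluding Remarks

For the full class of utility functions in Kamihigashi (2007), the density assumption can be relaxed to nonsingularity and no further. Singular shocks can be admitted at the price of a curvature condition, and Corollary 5.1 gives that price when the two dimensions of the shock agree.

We have not decided strong stability at the boundary $d=1-1/p$. Nor have we decided it for shocks with $d_F\le1-1/p\le d_B$.

Our examples also have two limitations. Property (4.6) allows a null set of exceptional initial outputs. And the utility functions in Theorem 5.2 are not claimed to be $C^2$, so we do not know whether the threshold changes when $u''$ is required to be continuous.

## Appendix A Proofs of Section 3 Results

### A.1 Proof of Lemma 3.1

*Weak convergence.* We use the following case of a theorem of Kamihigashi and Stachurski (2014). Consider a stochastically increasing Feller process on $\mathbb R_{++}$ whose distributions from each starting point are tight. Suppose that, for any $a\le a'$, independent copies started at $a$ and $a'$ satisfy $P(y_t'\le y_t)>0$ for some $t$. Then the process converges weakly to a unique invariant distribution.

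Our process is increasing and Feller, and (2.3) gives tightness. To check the last condition, we adapt the barrier argument of Brock and Mirman (1972), also used in Kamihigashi (2007, Lemma C.6). Define

$$L=\{y:m(y,z)\ge y\text{ a.s.}\},\qquad H=\{y:m(y,z)\le y\text{ a.s.}\}.$$

Both sets are closed in $\mathbb R_{++}$. By (2.2), $\beta Ef_1(k(y),z)$ is at least 1 on $L$ and at most 1 on $H$. In either case, equality requires $m(y,z)=y$ almost surely on $\{f_1(k(y),z)>0\}$.

Suppose $y\in H$, $y'\in L$ and $y\le y'$. Concavity forces equality at both points, and $f_1(k(y),z)=f_1(k(y'),z)$ almost surely. Hence some $z^\circ$ satisfies both $m(y,z^\circ)=y$ and $m(y',z^\circ)=y'$. Since $f_2>0$, this gives $z\le z^\circ$ and $z\ge z^\circ$ almost surely, contradicting nondegeneracy.

Assumption 2.3(i) gives $Ef(y,z)<y$ for large $y$, so $L$ is bounded above. Assumption 2.3(ii) and Jensen's inequality show that $H$ is bounded away from zero. Thus some $y^\circ>0$ has $L\subset(0,y^\circ)$ and $H\subset(y^\circ,\infty)$.

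For $a'\ge y^\circ$, Fatou's lemma and compactness give $\delta>0$ with $P(m(y,z)<y-\delta)>0$ for all $y\in[y^\circ,a']$. By monotonicity, from any starting point, $P(y_t<y^\circ)>0$ for all large $t$. Symmetrically, $P(y_t>y^\circ)>0$ for all large $t$. The required condition follows.

*Overlap on compact sets.* Take a point in the support of $G^*$, with a neighborhood $O$ as in (3.1). Choose $(w,w']\subset O$ with positive $G^*$-measure and with no atoms of $G^*$ at its endpoints. For $y\in[a,a']$,

$$P^t(y,O)\ge P^t(a',(0,w'])-P^t(a,(0,w])\longrightarrow G^*((w,w'])>0.$$

Combining this with (3.1), we find $T\ge1$ and $\delta\in(0,1)$ such that

$$\|P^T(y,\cdot)-P^T(y',\cdot)\|\le2-2\delta$$

for all $y,y'$ in the compact set $\{V\le4B/(1-\lambda)\}$.

*Contraction.* Following Hairer and Mattingly (2011), put $\|\nu\|_*=\int(1+\gamma V)\,d|\nu|$ with $\gamma=\delta/(2B)$. Let $W=V(y)+V(y')$. By (2.3),

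$$\|P^T(y,\cdot)-P^T(y',\cdot)\|_*\le\|P^T(y,\cdot)-P^T(y',\cdot)\|+\gamma(\lambda W+2B).$$

If $W\le4B/(1-\lambda)$, the right side is at most $2-\delta+\gamma\lambda W$. Otherwise it is at most $2+\gamma(1+\lambda)W/2$. In both cases it is at most $\rho_0(2+\gamma W)$ for a constant $\rho_0<1$.

Let $\nu$ be a signed measure of total mass zero. Integrating $y$ and $y'$ against its positive and negative parts gives $\|\nu P^T\|_*\le\rho_0\|\nu\|_*$. By (2.3), one step of the process is a bounded operator in this norm. Also $\int V\,dG^*\le B$, by (2.3) and weak convergence. Hence (2.4) holds. □

### A.2 Proof of Theorem 3.1

Let $\phi$ be the density of the absolutely continuous part of $\Phi$. The image of $\phi(z)\,dz$ under $m(y,\cdot)$ is continuous in $y$ in total variation. If $\phi$ is continuous with compact support in $\mathbb R_{++}$, this follows by a change of variables, since $f_2$ is continuous and positive. The general case follows by $L^1$ approximation, since taking images does not increase total variation.

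Thus, as $y$ and $y'$ approach a common point,

$$\limsup\|P^1(y,\cdot)-P^1(y',\cdot)\|\le2\Big(1-\int\phi\Big)<2.$$

Lemma 3.1 applies with $t_0=1$. □

## Appendix B Proofs of Section 4 Results

We give $C(\mathbb R)$ the topology of locally uniform convergence. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset has a fixed point.

### B.1 Proof of Lemma 4.1

Choose $n_0$ so that $4\sum_{n\ge n_0}N_n\ell_n<\epsilon$ and the terms of (4.3) with $n>n_0$ sum to less than $1/2$. Replace $\Gamma_{n_0}$ by the empty set, and set $U_n=\emptyset$ for $n<n_0$. Fix $a$ in the support of $\mu$.

*Construction.* Let $\mathcal G$ be the compact convex set of nondecreasing $\alpha$-Lipschitz functions with $g(0)=-a$. For $g\in\mathcal G$ and $n\ge n_0$, define

$$S_{n_0}(g)=\{0\},\qquad S_{n+1}(g)=g(S_n(g))+A_{n+1},\qquad U_n(g)=S_n(g)+[-2\ell_n,2\ell_n].$$

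Then $\#S_n(g)\le N_n$. Define also

$$\theta_g(x)=\inf\big(\{1\}\cup\{\eta_n:n\ge n_0,\ x\in U_n(g)\setminus\Gamma_n\}\big),\qquad(\mathcal Tg)(x)=-a+\alpha\int_0^x\theta_g.$$

The map $\mathcal T$ sends $\mathcal G$ into itself, and

$$\int|\theta_g-\theta_{\tilde g}|\le\sum_{n\ge n_0}|U_n(g)\,\triangle\,U_n(\tilde g)|.$$

Each term tends to zero as $\tilde g\to g$, because the finitely many centers of the intervals depend continuously on $g$. The $n$th term is at most $8N_n\ell_n$. By (4.2), $\mathcal T$ is therefore continuous.

Let $g$ be a fixed point, and put $\theta=\theta_g$ and $U_n=U_n(g)$. The set $\limsup U_n$ is null by (4.2), and $\theta>0$ outside it. Also $\theta=1$ outside $\bigcup U_n$. This proves (i). Part (iii) holds for $n\ge n_0$ because $\eta_n$ is nonincreasing.

*The invariant distribution.* The support of $\nu^*$ is closed and is mapped into itself by $x\mapsto g(x)+a$. This map is a contraction with fixed point 0, so 0 belongs to the support.

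Let $\{x_t\}_{t\in\mathbb Z}$ be the stationary solution. Let $E_t$ be the event that $x_t\in U_{n_0}$ and that, for every $j\ge1$,

$$\operatorname{dist}(\xi_{t+j},A_{n_0+j})\le\ell_{n_0+j},\qquad\operatorname{dist}(x_{t+j},\Gamma_{n_0+j})>2\ell_{n_0+j}.$$

Each shock is independent of the past, so a union bound conditional on $x_t$ gives

$$P(E_t)\ge\nu^*(U_{n_0})/2>0.$$

We claim that, on $E_t$, $x_{t+j}\in U_{n_0+j}$ for all $j\ge0$. Suppose this holds for $j$, and put $n=n_0+j$. Choose $w\in S_n(g)$ within $2\ell_n$ of $x_{t+j}$. The segment joining these two points lies in $U_n\setminus\Gamma_n$, so

$$|g(x_{t+j})-g(w)|\le2\ell_n\eta_n=\ell_{n+1}.$$

The next shock is within $\ell_{n+1}$ of $A_{n+1}$. Hence $x_{t+j+1}$ is within $2\ell_{n+1}$ of $S_{n+1}(g)$, which proves the claim.

By the ergodic theorem, almost surely $E_{-j}$ occurs for infinitely many $j\ge0$. For each such $j$ we have $x_0\in U_{n_0+j}$. This proves (ii). □

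### B.2 Proof of Lemma 4.2

Put $h(x)=\int_0^x(1-\theta)$, so that $g(x)=g(0)+\alpha(x-h(x))$. Let $\Delta$ denote the increment between two points $x<x'$. Then $0\le\Delta h\le\min\{\Delta x,D\}$.

*An eigenfunction.* Define

$$\Omega(r)=\sum_{n\ge0}\min\{\alpha^nr,D\},$$

which is $O(1+\ln(1+r))$. Let $\mathcal C$ be the compact convex set of functions $\psi$ with

$$\psi(0)=0,\qquad0\le\Delta\psi\le\min\{\Delta x,\Omega(\Delta x)\}.$$

For $\psi\in\mathcal C$, the function $e^{|\psi(x)|}$ is bounded by a fixed polynomial in $|x|$. So we may define

$$(\mathcal L\psi)(x)=h(x)+\ln Ee^{\psi(g(x)+\xi)}.$$

This function is nondecreasing and satisfies

$$\Delta\mathcal L\psi\le\Delta h+\Delta g=\Delta x-\frac{1-\alpha}{\alpha}\Delta g, \tag{B.1}$$

$$\Delta\mathcal L\psi\le\min\{\Delta x,D\}+\Omega(\alpha\Delta x)=\Omega(\Delta x).$$

Hence $\psi\mapsto\mathcal L\psi-(\mathcal L\psi)(0)$ maps $\mathcal C$ into itself. It is continuous by dominated convergence and equicontinuity. A fixed point satisfies, for some constant $\Lambda$,

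$$e^{\psi(x)}=e^{h(x)-\Lambda}Ee^{\psi(g(x)+\xi)}. \tag{B.2}$$

Iterating (B.2) along (4.1) from $x_0=0$ gives

$$1=E\exp\Big(\sum_{t<n}(h(x_t)-\Lambda)+\psi(x_n)\Big).$$

From any fixed starting point, each moment of $x_n$ is bounded in $n$. Thus $Ee^{\psi(x_n)}$ is bounded above and, by Jensen's inequality, away from zero. Letting $n\to\infty$ shows that $\inf h\le\Lambda\le\sup h$.

*The policy.* Define

$$s(x)=\alpha\beta e^{\Lambda-h(x)},\qquad b=\frac{\alpha\ln s(0)-g(0)}{1-\alpha}.$$

For $y=e^{x+b}$, set $k(y)=s(x)y$ and $q(y)=e^{\psi(x)}/y$. Then (4.4) holds. Also $\alpha\ln k(y)=g(x)+b$, so this policy generates (4.1).

The function $k$ is locally Lipschitz, with $k'=s\theta\in[0,\alpha\beta e^D]$ almost everywhere. Since $\alpha\beta e^D<1$, the function $c(y)=y-k(y)$ is an increasing bi-Lipschitz bijection of $\mathbb R_{++}$.

*The utility function.* Define $u$ by $u'=q\circ c^{-1}$, $u(1)=0$ and $u(0)=u(0+)$. The bounds $\Delta\psi\ge0$ and (B.1) give (4.5). Hence $u'$ is positive, strictly decreasing and locally Lipschitz.

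The bound on $e^{|\psi|}$ gives $u'(0+)=\infty$. It also shows that $|u(c)|$ is bounded by a polynomial in $|\ln c|$. Each moment of $\ln\bar y_t$ is bounded in $t$, and so is each moment of $\ln c_t$ under our policy. Hence $u$ is admissible.

*Optimality.* Write $q_t=q(y_t)$. Since $f_1(k_t,z_t)=\alpha y_t/k_t$, equation (B.2) is the Euler equation

$$q_{t-1}=\beta E_{t-1}[q_tf_1(k_t,z_t)].$$

Take any feasible plan from the same $y_0$, marked with tildes. By concavity,

$$u(\tilde c_t)-u(c_t)\le q_t(\tilde c_t-c_t),\qquad\tilde y_t-y_t\le f_1(k_t,z_t)(\tilde k_t-k_t).$$

The second inequality and the Euler equation give

$$Eq_t\tilde y_t\le Eq_ty_t+\beta^{-1}Eq_{t-1}\tilde y_{t-1},$$

so these expectations are finite by induction. Summing the first inequality and telescoping,

$$\sum_{t=0}^T\beta^tE[u(\tilde c_t)-u(c_t)]\le\beta^TEq_T(k_{T+1}-\tilde k_{T+1})\le\beta^TEe^{\psi(x_T)}\longrightarrow0.$$

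Thus $k$ is the optimal policy.

*The smooth case.* Here all derivatives of $g$ and $h$ of positive order are bounded. Suppose $\psi\in\mathcal C$ is smooth, with $|\psi^{(j)}|\le B_j$ for all $j\ge1$ and $B_1=1$.

The $j$th derivative of $w\mapsto\ln Ee^{\psi(w+\xi)}$ is a weighted average of $\psi^{(j)}$, plus terms bounded by a function of $B_1,\dots,B_{j-1}$. The chain rule gives

$$|(\mathcal L\psi)^{(j)}|\le\alpha^jB_j+C_j(B_1,\dots,B_{j-1}).$$

For $j\ge2$, choose $B_j=C_j/(1-\alpha^j)$ successively, and add these derivative bounds to the definition of $\mathcal C$. The resulting set contains 0 and is compact, convex and invariant. So $\psi$ can be taken smooth, and then $q$, $c^{-1}$ and $u$ are smooth. □

### B.3 Proof of Theorem 4.1

**Lemma B.1.** *In the setting of Lemma 4.2, suppose that $\theta>0$ almost everywhere and that $\nu^*(X)=1$ for a null Borel set $X$. Then (4.6) holds with $N=\exp(b+X)$.*

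*Proof.* For a null Borel set $A$ we have $\int_{g^{-1}(A)}g'=0$, so $g^{-1}(A)$ is null. Hence if $x_0$ has a density, so does every $x_t$. Take $x_0$ with an everywhere positive density. Then $P(x_t\in X)=0$, so $P(x_t\in X\mid x_0=x)=0$ for almost every $x$. A countable union of null sets is null, so this holds for all $t$ at once. □

Fix any $\epsilon\in(0,\ln(1/(\alpha\beta)))$.

*Part (i).* Choose compact null sets $Z_n$ with $\mu(Z_n)\ge1-2^{-n}$. A maximal $\ell$-separated subset $A$ of $Z_n$ comes within $\ell$ of every point of $Z_n$, and

$$\ell\,\#A\le\big|Z_n+[-\ell/2,\ell/2]\big|\longrightarrow0\qquad(\ell\downarrow0).$$

We can therefore choose $\ell_n$ and $A_n$ successively so that $N_n\ell_n\le2^{-n}$ and the ratios $\eta_n$ are nonincreasing and at most 1. Let every $\Gamma_n$ be empty. Then (4.2) and (4.3) hold, and Lemmas 4.1, 4.2 and B.1 give the result. The claim about $k(y)/y$ follows from (4.4), since $\epsilon$ can be arbitrarily small.

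*Part (ii).* Let $Z$ be the support of $\mu$, and fix $a\in Z$. Choose open intervals $O_0$ and $I$ with $Z\subset O_0\subset\overline O_0\subset I$ and $|I|<\ln(1/(\alpha\beta))$.

For a finite union $O\subset O_0$ of open intervals, call a smooth function $\mathbb R\to[0,1]$ *adapted to $O$* if it equals 1 outside $I$ and vanishes exactly on $\overline O$. We construct $\theta_n$ adapted to $O_n$ such that $g_n(x)=\alpha\int_a^x\theta_n$ satisfies

$$g_n(\overline O_n)+Z\subset O_n. \tag{B.3}$$

Any $\theta_0$ adapted to $O_0$ will do.

Given $\theta_n$, the set $g_n(\overline O_n)$ is finite, so the left side of (B.3) is compact and null. Cover it by a finite union $O_{n+1}$ of open intervals with $\overline O_{n+1}\subset O_n$ and $|O_{n+1}|\le2^{-n}$. Take $\chi$ adapted to $O_{n+1}$, and put

$$\theta_{n+1}=(1-\tau_n)\theta_n+\tau_n\chi.$$

Choose $\tau_n\in(0,2^{-n-1})$ so small that (B.3) holds for $n+1$ and $\|\theta_{n+1}-\theta_n\|_{C^n}\le2^{-n}$.

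The limit $\theta$ is smooth and equals 1 outside $I$. It satisfies $\theta\ge\theta_n\prod_{j\ge n}(1-\tau_j)$, so it is positive outside the nonempty compact null set $X=\bigcap\overline O_n$. Passing to the limit in (B.3) gives $g(X)+Z\subset X$. Hence $\nu^*(X)=1$, and Lemmas 4.2 and B.1 apply.

*Part (iii).* By (i), we may assume that $\mu$ has a nonzero absolutely continuous part, with density $\phi$. Let $Z$ be a compact null set with $\mu(Z)>0$. Let $a$ be a density point of $\{\phi>0\}$. Choose $\delta\in(0,\epsilon/2)$ so that $\phi(a+\cdot)>0$ on more than half of $[-\delta,\delta]$.

Remove from $[-\delta,\delta]$ open intervals $I_1,I_2,\dots$ centered at its rational points. Choose their lengths so that the tails $r_n=\sum_{j>n}|I_j|$ satisfy

$$r_0<\delta,\qquad(n+1)\,\big|Z+[0,r_n]\big|\longrightarrow0.$$

The remaining set $C$ is compact and nowhere dense, and $|C|>\delta$. Put $\theta=1-1_C$ and $g(0)=-a$. Then $g$ is strictly increasing, and Lemma 4.2 applies. For every $n$, the set $g(C)$ is covered by $n+1$ intervals of length $r_n$. So $g(C)+Z$ is null.

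As in Section B.1, 0 belongs to the support of $\nu^*$. The function $x\mapsto\int_C\phi(w-g(x))\,dw$ is continuous, is positive at 0, and is at most $P(g(x)+\xi\in C)$. Therefore $\nu^*(C)>0$, and

$$\nu^*(g(C)+Z)\ge\nu^*(C)\,\mu(Z)>0.$$

So $G^*$ has no density. □

## Appendix C Proofs of Section 5 Results

### C.1 Proof of Theorem 5.1

*A lower bound on increments of the policy.* Equation (2.2) reads $u'(c(y))=Q(k(y))$, where

$$Q(k)=\beta F'(k)\,E\big[z\,u'(c(zF(k)))\big].$$

The function $Q$ is locally Lipschitz, by Assumption 5.1, the upper bound in (5.1), and the Lipschitz property of $c$. The lower bound in (5.1) then gives $\Delta k\ge\kappa_1(\Delta c)^p$ on each compact set, for some $\kappa_1>0$.

One of $\Delta k$ and $\Delta c$ is at least $\Delta y/2$, so $\Delta k\ge\kappa_2(\Delta y)^p$. Hence $g(x)=\ln F(k(e^x))$ satisfies

$$\Delta g\ge\kappa_3(\Delta x)^p \tag{C.1}$$

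on each compact set.

*Energies.* For a compactly supported probability measure $\nu$, define

$$I_a(\nu)=\iint|x-x'|^{-a}\,d\nu(x)\,d\nu(x'),\qquad J_a(\nu)=\int|\hat\nu(\omega)|^2(1+|\omega|)^{a-1}\,d\omega.$$

We use two standard facts, valid for $0<a<1$ (Mattila, 2015, Chapters 2 and 3). First, $I_a(\nu)$ is a constant multiple of $\int|\hat\nu|^2|\omega|^{a-1}d\omega$. Thus a bound on $I_a$ is equivalent to a bound on $J_a$. Second, if $I_a(\nu)<\infty$, then $\nu$ vanishes on sets of Hausdorff dimension below $a$.

Fix $\sigma\in(0,d_F)$, and let $\nu_t$ be the distribution of $\ln y_t$. Set

$$a_1=\sigma,\qquad a_{t+1}=\sigma+\min\{a_t,1\}/p.$$

We claim that, for $a<a_t$, $J_a(\nu_t)$ is bounded as $y_0$ ranges over a compact set. For $t=1$, this follows from $|\hat\nu_1|=|\hat\mu|$.

Suppose the claim holds for $t$, and let $0<a<\min\{a_t,1\}$. The measures $\nu_t$ are supported in a common compact set. By (C.1), their images under $g$ have bounded $I_{a/p}$. Convolution with $\mu$ multiplies the squared modulus of the Fourier transform by $O((1+|\omega|)^{-\sigma})$. So $J_{\sigma+a/p}(\nu_{t+1})$ is bounded, and the claim follows.

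*Part (i).* Take $\sigma>1-1/p$. While $a_t\le1$,

$$a_{t+1}-a_t\ge\sigma-(1-1/p)>0.$$

Thus $a_t>1$ for some $t$. For this $t$, the tails of $\int|\hat\nu_t|^2$ are small, locally uniformly in $y_0$. Also $\hat\nu_t(\omega)$ is bounded by 1 and continuous in $y_0$.

By Plancherel's theorem, $\nu_t$ has a density that depends continuously on $y_0$ in $L^2$. The supports are locally uniformly bounded, so the same holds in $L^1$. Lemma 3.1 gives strong stability. Finally,

$$G^*=\int P^t(y,\cdot)\,dG^*(y), \tag{C.2}$$

so $G^*$ has a density.

*Part (ii).* Now $a_t\uparrow\sigma p/(p-1)<1$. By the claim, every $P^t(y,\cdot)$ vanishes on sets of dimension below $a_t$. By (C.2), so does $G^*$. Let $t\to\infty$ and then $\sigma\uparrow d_F$. □

### C.2 Proof of Theorem 5.2

Put $d^*=d_B\,p/(p-1)$, so that $d^*<1$. We apply Lemma 4.1 with $\epsilon<\ln(1/(\alpha\beta))$ and

$$\ell_n=\exp(-p^n-n),\qquad T_n=n^2\ell_n,\qquad\Gamma_n=T_n\mathbb Z+[0,\ell_n].$$

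Let $A_n$ be a smallest set that comes within $\ell_n$ of every point of the support of $\mu$. The ratios

$$\eta_n=\tfrac12\exp\big(-(p-1)p^n-1\big)=\frac{e^{(p-1)n}}{2e}\,\ell_n^{\,p-1} \tag{C.3}$$

are decreasing and below 1.

*Condition (4.2).* We have $\ln\#A_n\le(d_B+o(1))p^n$. Summing gives

$$\ln N_n\le(d^*+o(1))p^n. \tag{C.4}$$

Hence $\sum_nN_n\ell_n^a<\infty$ for every $a>d^*$. This proves (4.2). It also shows that $\limsup U_n$ will have Hausdorff dimension at most $d^*$.

*Condition (4.3).* The first term is zero. The event in the second term requires $\xi/T_n$ to lie, modulo 1, in an interval of length $5/n^2$.

Let $n\ge3$ and $M=\lfloor n^2/5\rfloor$. The Fejér kernel

$$\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)e^{2\pi ijw}=\frac1M\Big(\frac{\sin\pi Mw}{\sin\pi w}\Big)^2$$

is nonnegative, and it is at least $4M/\pi^2$ for $|w|\le1/(2M)$. Taking the expectation of a translate of this kernel bounds the probability, uniformly in $x$, by

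$$\frac{\pi^2}{4}\Big(\frac1M+\sup_{|\omega|\ge2\pi/T_n}|\hat\mu(\omega)|\Big).$$

This is summable because $d_F>0$.

Lemmas 4.1, 4.2 and B.1 now give an admissible $u$ satisfying (4.6), with $N$ of dimension at most $d^*$.

*Membership in $\mathcal U_p$.* By (4.5) and the bi-Lipschitz property of $c$, it suffices to show that

$$\int_J\theta\ge|J|^p \tag{C.5}$$

for every sufficiently short interval $J$.

Fix an integer $K$ with $(1-d^*)p^K>2$. By (C.4), for large $n$,

$$\sum_{j>n+K}|U_j|\le\exp(-2p^{n+1}). \tag{C.6}$$

Given a short interval $J$, choose $n$ with $4T_{n+1}\le|J|\le4T_n$. The shorter $J$ is, the larger $n$ is.

An interval of length $r\ge4T_j$ contains at least $r/(2T_j)$ whole components of $\Gamma_j$. These fill at least a fraction $1/(2j^2)$ of it. For large $j$, each component has length $\ell_j\ge4T_{j+1}$, so the argument can be repeated inside it. Therefore

$$|J\cap\Gamma_{n+1}\cap\dots\cap\Gamma_{n+K}|\ge\frac{|J|}{(2(n+K)^2)^K}.$$

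Since $|J|\ge\ell_{n+1}$, (C.6) shows that, for large $n$, at least half of this set lies outside $\bigcup_{j>n+K}U_j$. On that half, $\theta\ge\eta_n$ by Lemma 4.1(iii). Thus, for large $n$,

$$\int_J\theta\ge\frac{\eta_n|J|}{2\,(2(n+K)^2)^K}\ge(4n^2\ell_n)^{p-1}|J|\ge|J|^p.$$

The middle inequality holds because the factor $e^{(p-1)n}$ in (C.3) eventually exceeds every polynomial in $n$. This proves (C.5). □
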